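# The Exact Exponential Cost of Saving Channels in Linear Time-Invariant Second-Order Consensus With Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** For double integrators in $\mathbb R^m$, the observer-based scheme of Wang and Cheng achieves delayed second-order consensus on every digraph with a spanning tree, with each agent transmitting $2m$ scalar signals. We determine the cost of transmitting only $r$ signals, $m\le r<2m$. We consider linear time-invariant protocols of any finite order and gain, in which each agent acts on the average of the signals of at most $d\ge2$ neighbors, received with a known delay $T>0$, and agents with equally many neighbors use the same controller. The protocol must have no exponentially growing mode on any such digraph with at most $N$ agents. We prove that its least integrated error in following a unit-speed leader, in one fixed formation whose size is independent of $N$, is $T^2d^{\kappa N+o(N)}$, where $\kappa$ is the maximum of $\frac{2}{\ell+1}-\frac{r}{m\ell}$ over the integers $\ell\ge3$. For $r=m$ the exponent is $1/6$, whereas for $r=2m$ the error is of order $T^2$. The matching protocol, combined with an adaptive controller, also achieves consensus of uncertain mechanical systems with bounded regressors.

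**Index Terms:** Second-order consensus, communication delay, directed graphs, performance limitations, networked mechanical systems.

## I. Introduction

Second-order consensus asks a group of mechanical agents to agree on their positions while moving at a common, generally nonzero, velocity. Wang and Cheng [1] solved this problem for uncertain mechanical systems, arbitrary known constant delays, and all digraphs with a spanning tree. Their scheme runs a distributed velocity observer beside the position loop. For double integrators in $\mathbb R^m$ it is linear and time invariant (LTI), needs no information about the size of the network, and can be implemented with $2m$ transmitted signals per agent. Half of these signals serve the observer.

Earlier work on this additional communication falls into two groups. The first gives schemes that work on all digraphs with a spanning tree by using full-state coupling [2], exchange of controller states [3], or the extra messages of serial consensus [4]. The second exhibits failures of simpler schemes. Tuna [2] showed that static coupling through a detectable output cannot, in general, synchronize critically unstable agents on all connected weighted digraphs. Tegling, Bamieh, and Sandberg [5] showed that second-order consensus with fixed static gains loses stability on families of digraphs that include large directed rings. These negative results concern static laws and unbounded families of networks. A designer who knows that there are at most $N$ agents may still tune a dynamic controller to $N$. This leaves the question of *how well the best dynamic protocol can perform when some or all of the observer signals are removed*.

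In this paper, we answer that question on the exponential scale, for LTI protocols that treat agents and neighbors symmetrically (Section II-C). Suppose that each agent transmits $r$ signals, $m\le r<2m$, and listens to at most $d\ge2$ agents with delay $T>0$. If the protocol is stable on all such networks with a spanning tree and at most $N$ agents, then its least possible integrated tracking error in a fixed small formation is

$$
T^2d^{\,\kappa(r/m)N+o(N)},\qquad 
\kappa(\rho)=\sup_{\ell=3,4,\dots}\Big(\frac2{\ell+1}-\frac\rho\ell\Big). \tag{1}
$$

The exponent is positive exactly when $r<2m$. Hence, within this class, no signal can be removed from the scheme of [1] without an exponential loss. The loss appears already in a small acyclic network, and is caused by the requirement that the same protocol be stable on larger ones. To our knowledge, neither bound in (1) was previously known.

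The lower bound views robust stability as the omission of values by an analytic function, an idea familiar from [6], [7]. The upper bound uses the invariant polygons of Dmitriev and Dynkin [8] and the lead-lag approximation of fractional slopes in [9]. The two bounds meet because we determine which arguments a Laplacian eigenvalue can have at each exponentially small scale (Lemmas 2 and 7).

## II. Preliminaries

The integers $m\ge1$, $r\ge m$, and $d\ge2$ are fixed, and $\rho=r/m$. We write $\mathbb C_+=\{p:\operatorname{Re}p>0\}$ and $\operatorname{spr}$ for the spectral radius. The letter $C$ denotes constants independent of $N$ and of the protocol.

### A. Graph Theory

Let $\mathcal N_i$ be the set of neighbors of agent $i$, that is, the agents to which it listens, and let $d_i=|\mathcal N_i|$. Edges point from $i$ to its neighbors. A digraph has a spanning tree if some vertex can be reached from all the others. Let $\mathcal G_N$ be the set of digraphs without loops or multiple edges that have at most $N$ vertices, have a spanning tree, and satisfy $d_i\le d$ for all $i$. A vertex with $d_i=0$ is a *leader*, and there is at most one. The other vertices are *followers*.

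Set $P_{ij}=1/d_i$ for $j\in\mathcal N_i$, set $P_{ii}=1$ for a leader, and let the other entries be zero. The Laplacian is $\mathcal L=I-P$.

*Lemma 1:*

1. For a graph in $\mathcal G_N$, zero is a simple eigenvalue of $\mathcal L$, with a left eigenvector $\gamma\ge0$ satisfying $\sum_i\gamma_i=1$. Every eigenvalue satisfies $|1-\lambda|\le1$.
2. For a graph in $\mathcal G_N$, every nonzero eigenvalue of $\mathcal L$ satisfies $|\lambda|\ge d^{-2N}$.
3. Every nonzero eigenvalue of a real $k\times k$ matrix with zero row sums and nonpositive off-diagonal entries satisfies $|\arg\lambda|\le\pi/2-\pi/k$.

Part 1 is standard [1, Lemma 1]. Part 3 is the Dmitriev–Dynkin bound [8], [10, Theorem 5]. For part 2, the matrix-tree theorem shows that the product of the nonzero eigenvalues is at least $d^{-N}$, and each of them has modulus at most $2\le d$.

### B. Equations of Motion of Mechanical Systems

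The performance bounds concern the double integrators $\ddot q_i=\tau_i$, $q_i\in\mathbb R^m$. In Corollary 2 we return to the model of [1],

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{2}
$$

Here $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew-symmetric, and $M_i\dot\zeta+C_i\zeta+g_i=\mathcal Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ for an unknown constant vector $\vartheta_i$.

### C. Protocols and Their Cost

A *protocol with $r$ channels* assigns a finite-dimensional LTI controller to each possible number $k\in\{0,\dots,d\}$ of neighbors. Agent $i$, with $k=d_i$, and its controller together obey

$$
\begin{aligned}
&\dot{\mathsf x}_i=\mathsf A_k\mathsf x_i+\mathsf B_ku_i,\qquad 
y_i=\mathsf C_k\mathsf x_i+\mathsf D_ku_i,\qquad q_i=\mathsf E_k\mathsf x_i,\\
&u_i(t)=\frac1{d_i}\sum_{j\in\mathcal N_i}y_j(t-T).
\end{aligned}\tag{3}
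$$

The transmitted signal is $y_i\in\mathbb R^r$, and $y_i(t)=0$ for $t<0$. The state $\mathsf x_i(0)$ is a linear function, depending only on $k$, of $q_i(0)$ and $\dot q_i(0)$. A leader has $u_i=0$ and moves at constant velocity. Each agent may measure its own position and velocity. The controllers may depend on $N$ and $T$, and their orders and gains are unrestricted.

The protocol is *$N$-stable* if, for every graph in $\mathcal G_N$, equations (3) have no nonzero solution of the form $(\mathsf x_i,y_i)=e^{pt}(\mathsf x_i^0,y_i^0)$, $t\in\mathbb R$, with $p\in\mathbb C_+$.

The *test formation* consists of a leader (layer $0$) and $r+2$ further layers of $d$ followers each. Every follower listens to all agents of the preceding layer. The followers start at rest at the origin, and the leader has position $vt$. The *cost* of a protocol is

$$
J=\sup_{|v|=1}\ \max_i\int_0^\infty|q_i(t)-vt|\,dt .
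$$

We always assume $N\ge1+d(r+2)$, and denote by $J_N$ the infimum of $J$ over the $N$-stable protocols with $r$ channels. Rescaling time shows that $J_N/T^2$ does not depend on $T$. All derivations below therefore take $T=1$.

*Remark 1:* Take the weights $1/d_i$ and unit gain in [1, Remark 3], and let $v_i$ be the observer state. With $y_i=(\dot q_i+q_i,\,v_i)$, a follower obeys

$$
\dot y_i=-y_i+\begin{bmatrix}I&2I\\0&I\end{bmatrix}u_i .
$$

Including the delay, this transfer matrix has the single eigenvalue $e^{-p}/(p+1)$, of modulus less than one in $\mathbb C_+$. The protocol is thus $N$-stable for all $N$. On the test formation its errors decay exponentially. Hence $J_N\le CT^2$ for $r\ge2m$.

## III. Lower Bound on the Tracking Cost

### A. Values Excluded by Stability

Consider an $N$-stable protocol. The matrices $\mathsf A_0,\mathsf A_1,\mathsf A_d$ have no eigenvalues in $\mathbb C_+$, because each of them occurs, in some graph of $\mathcal G_N$, at an agent to which nobody listens. Thus

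$$
G(p)=e^{-p}\big[\mathsf C_d(pI-\mathsf A_d)^{-1}\mathsf B_d+\mathsf D_d\big],\qquad F(p)=I-G(p)
$$

are holomorphic in $\mathbb C_+$.

Let $Z_N$ be the set of numbers $1-1/\mu$, where $\mu$ is a nonzero eigenvalue of $P$ for a graph in $\mathcal G_N$ with all $d_i=d$. If $P\xi=\mu\xi$ on such a graph and $G(p)w=w/\mu$, then $y_i=e^{pt}\xi_iw$ gives a solution of (3). Consequently,

$$
F(p)\text{ has no eigenvalue in }Z_N\quad\text{for all }p\in\mathbb C_+. \tag{4}
$$

The complete graph on $d+1$ vertices gives $0\in Z_N$, so $F(p)$ is invertible. Define the continuous function

$$
W(x)=\operatorname{spr}\big(F(x)^{-1}\big),\qquad x>0 .
$$

For an integer $L\ge3$, let $\Sigma_L=\{z\ne0:|\arg(-z)|<\pi/2-\pi/L\}$. The next lemma shows that $Z_N$ fills this sector at the small scales above $d^{-N/L}$. Its graphs are built from the usual ladder on which a random walk has an exponential hitting time.

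*Lemma 2:* Let $\varepsilon_\nu>0$, $\varepsilon_\nu\to0$, and $\varepsilon_\nu d^{N_\nu/L}\to\infty$. Then $\operatorname{dist}(z,\varepsilon_\nu^{-1}Z_{N_\nu})\to0$ for every $z\in\Sigma_L$. In particular, $\bigcup_NZ_N$ is infinite.

*Proof:* Take $L$ copies, indexed by $j$ modulo $L$, of the following graph.

- There is a base $\mathcal B_j$ of $d$ vertices and a ladder $o_1,\dots,o_\ell$. Each base vertex points to the other $d-1$ base vertices and to $o_1$.
- For $k<\ell$, the vertex $o_k$ points to $o_{k+1}$ and to $d-1$ vertices of $\mathcal B_j$.
- The vertex $o_\ell$ is the root of a complete $d$-ary tree of depth $h\ge1$, with edges pointing to the children.
- Each leaf points to all vertices of one base. This is $\mathcal B_{j+1}$ for $k_+\ge1$ leaves, $\mathcal B_{j-1}$ for $k_-$ leaves, and $\mathcal B_j$ for the rest.

The resulting graph is strongly connected and has all $d_i=d$. It has at most $L(d+\ell+d^{h+1})$ vertices.

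Put $\omega=e^{2\pi\mathrm i/L}$ and $\theta=d^{-h}[k_+(1-\omega)+k_-(1-\bar\omega)]$. We seek $\xi=sP\xi$ with $\xi=\omega^j$ on $\mathcal B_j$. In copy $0$, the equations on the tree give $\xi(o_\ell)=s^{h+1}(1-\theta)$. The equations on the ladder and the base then reduce to

$$
1=(d-1)\sum_{k=1}^{\ell}(s/d)^k+(s/d)^\ell s^{h+1}(1-\theta).
$$

The other copies give the same equation. Summing the series, we obtain

$$
\frac{d(1-s)}{d-s}=\Big(\frac sd\Big)^\ell\Big[s^{h+1}(1-\theta)-\frac{(d-1)s}{d-s}\Big].
$$

Set $s=1-\eta_\ell\chi$ with $\eta_\ell=(d-1)d^{-\ell-1}$, and multiply by $d^\ell$. For fixed $h$ and $\ell\to\infty$, the two sides tend to $\chi$ and $-\theta$, locally uniformly in $\chi$. By Hurwitz's theorem there is a solution with

$$
1-s=-\eta_\ell(\theta+o(1)). \tag{5}
$$

The error is uniform over the finitely many choices of $k_\pm$.

Now write $-z=c_+(1-\omega)+c_-(1-\bar\omega)$ with $c_\pm>0$, and let $c=c_++c_-$. Fix $h$ with $d^hc_+\ge dc$. Choose $\ell$ and $k_\pm$ by

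$$
c\varepsilon_\nu\le\eta_\ell<dc\varepsilon_\nu,\qquad k_\pm=\lfloor d^hc_\pm\varepsilon_\nu/\eta_\ell\rfloor .
$$

Then $k_+\ge1$ and $k_++k_-\le d^h$. Since $\ell=\log_d(1/\varepsilon_\nu)+O(1)$, the graph has at most $N_\nu$ vertices for large $\nu$, so $1-s\in Z_{N_\nu}$. By (5), $|(1-s)/\varepsilon_\nu-z|\le4cd^{1-h}+o(1)$. As $h$ can be arbitrarily large, the lemma follows. ∎

### B. Growth of the Inverse of $F$

We identify nonzero polynomials of degree at most $r$, up to a scalar factor, with points of the projective space $\mathbb P^r$. We use two classical theorems.

- *Zalcman's lemma* [11], [12]: if a sequence of holomorphic maps $\Pi_\nu$ from a plane domain to $\mathbb P^r$ has no locally uniformly convergent subsequence, then, along a subsequence, suitable rescalings $\Pi_\nu(p_\nu+t_\nu\,\cdot)$ converge locally uniformly to a nonconstant holomorphic map $\mathbb C\to\mathbb P^r$.
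- *The Dufresnoy–Green theorem* [13]: a holomorphic map $\mathbb C\to\mathbb P^r$ that omits $2r+1$ hyperplanes in general position is constant.

*Lemma 3:* Let $\Pi_\nu(p,z)$ be polynomials of degree at most $r$ in $z$, with coefficients holomorphic in $p\in\mathbb C_+$. Let $Z\subset\mathbb C$ be infinite. Suppose that every $z\in Z$ is the limit of points $z_\nu$ for which $\Pi_\nu(\cdot,z_\nu)$ has no zero when $\nu$ is large. Then a subsequence converges locally uniformly as maps $\mathbb C_+\to\mathbb P^r$. Each $z\in Z$ is a root of the limit either for all $p$ or for no $p$.

*Proof:* By Hurwitz's theorem, the last assertion holds for every locally uniform limit, including limits of rescalings. Suppose that no subsequence converges, and take the nonconstant limit given by Zalcman's lemma. At most $r$ points of $Z$ can be roots everywhere. The limit therefore omits infinitely many of the hyperplanes $\{\Pi:\Pi(z)=0\}$. These are in general position by the Vandermonde determinant, which contradicts the Dufresnoy–Green theorem. ∎

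The delay enters the lower bound through the following lemma, which holds regardless of the controller gains.

*Lemma 4:* There is $x_0>0$, depending only on $r$ and $d$, such that $W(x_0)\le2$ for every $N$-stable protocol with $N$ sufficiently large.

*Proof:* It suffices to obtain $\operatorname{spr}G(x_0)\le1/2$. Let $R(x)=\sup_{\operatorname{Re}p=x}\operatorname{spr}G(p)$. The matrix $e^pG(p)$ is proper, rational, and free of poles in $\mathbb C_+$. Its spectral radius is subharmonic, and is bounded and uniformly continuous on each half-plane $\operatorname{Re}p\ge x>0$. Hence $e^xR(x)$ is continuous and, by the maximum principle, nonincreasing.

If the assertion fails, there are $N_\nu$-stable protocols with $N_\nu\to\infty$ and points $x_\nu\to\infty$ such that $R_\nu(x_\nu)=1/2$. Choose real $t_\nu$ with $\operatorname{spr}G_\nu(x_\nu+\mathrm it_\nu)\to1/2$. By (4), Lemma 3 applies to

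$$
\Pi_\nu(p,z)=\det\big(zI-F_\nu(x_\nu p+\mathrm it_\nu)\big),\qquad Z=\textstyle\bigcup_NZ_N .
$$

For $\operatorname{Re}p>1$ we have $\operatorname{spr}G_\nu(x_\nu p+\mathrm it_\nu)\le e^{-x_\nu(\operatorname{Re}p-1)}\to0$. The limit is thus $(z-1)^r$ there, and so on all of $\mathbb C_+$. At $p=1$ this contradicts the choice of $t_\nu$. ∎

*Lemma 5:* Let $L\ge3$ and $\alpha>1+2/L$. There are constants $R>1$ and $C_0>2$ such that, for every $N$-stable protocol and every $x>0$,

$$
C_0\le W(x)\le d^{N/L}/C_0\quad\Longrightarrow\quad W(tx)<R^\alpha W(x)\ \text{ for all }t\in[1/R,1].
$$

*Proof:* Fix $\beta\in(1+2/L,\alpha)$ and put $c=\cos\frac{\pi(1+2/L)}{2\beta}>0$. Choose $R>1$ with $(rR/c)^\beta<R^\alpha$. If no $C_0$ works, there are counterexamples $(N_\nu,F_\nu,x_\nu,t_\nu)$ for which $\varepsilon_\nu=1/W_\nu(x_\nu)$ satisfies the hypotheses of Lemma 2. We may assume $t_\nu\to t\in[1/R,1]$.

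By (4) and Lemma 2, Lemma 3 applies to

$$
\Pi_\nu(p,z)=\det\big(I-z\varepsilon_\nu F_\nu(x_\nu p)^{-1}\big),\qquad Z=\Sigma_L\cup\{0\}.
$$

The constant coefficient is $1$, and all coefficients are bounded at $p=1$. So $z=0$ is not a root of the limit at $p=1$, and hence is never a root. It follows that the coefficients themselves converge locally uniformly along the subsequence. Equivalently, the characteristic polynomials of $\varepsilon_\nu F_\nu(x_\nu p)^{-1}$ converge to a monic polynomial $\Psi(p,w)$. All roots of $\Psi(1,\cdot)$ have modulus at most $1$, and some root of $\Psi(t,\cdot)$ has modulus at least $R^\alpha$.

Write $\Psi=\Psi_0(w)\Psi_1(p,w)$ with monic factors, where $\Psi_0$ is independent of $p$ and has maximal degree. The large root at $p=t$ belongs to $\Psi_1$. No function $\Psi_1(\cdot,w)$ vanishes identically, so by Hurwitz's theorem the set

$$
\Omega=\{w:\Psi_1(p,w)=0\text{ for some }p\in\mathbb C_+\}
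$$

is open. The sector $\Sigma_L$ is invariant under $w\mapsto1/w$. By Lemma 3, each point of $\Omega\cap\Sigma_L$ is therefore a root of $\Psi(p,\cdot)$ for all $p$. This intersection is finite and open, hence empty. Being open, $\Omega$ also misses the closure of $\Sigma_L$. Thus every $w\in\Omega$ is nonzero and satisfies $|\arg w|<\frac\pi2(1+2/L)$, which gives $\operatorname{Re}w^{1/\beta}\ge c|w|^{1/\beta}$ for the principal branch.

Let $\Phi(p)$ be the sum of $w^{1/\beta}$ over the roots of $\Psi_1(p,\cdot)$, with multiplicity. It is holomorphic by the residue formula, has positive real part, and satisfies $\operatorname{Re}\Phi(1)\le r$. Harnack's inequality in $\mathbb C_+$ yields $\operatorname{Re}\Phi(t)\le r/t\le rR$. Every root of $\Psi_1(t,\cdot)$ therefore has modulus at most $(rR/c)^\beta<R^\alpha$, a contradiction. ∎

### C. From the Channels to the Positions

The cost involves only positions, whereas $W$ describes the transmitted signals. The next lemma connects them.

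*Lemma 6:* There is $c_0>0$, depending only on $m$ and $r$, such that every $N$-stable protocol satisfies

$$
Jx^2\ge c_0\max\{1,W(x)\}^{-\rho}\qquad\text{for all }x>0. \tag{6}
$$

*Proof:* We may assume $\eta:=Jx^2\le1/2$. All agents of layer $1$ transmit the same signal. Write its Laplace transform at $p=x$ as $Bv/x^2$, where $B$ is an $r\times m$ matrix. Let $K=e^{-x}\mathsf E_d(xI-\mathsf A_d)^{-1}\mathsf B_d$, $G=G(x)$, and $F=F(x)$. The positions in layer $k+2$ have the transform $KG^kBv/x^2$. The definition of $J$ gives $\|KG^kB-I\|\le\eta$ for $0\le k\le r$. Hence

$$
|\det KB|\ge2^{-m},\qquad\|KF^kB\|\le2^k\eta\quad(1\le k\le r). \tag{7}
$$

For a polynomial $f$, let $\mathcal M(f)$ be its Mahler measure, the geometric mean of $|f|$ on the unit circle. It is multiplicative and is at least the modulus of the leading coefficient. Every coefficient has modulus at most $2^{\deg f}\mathcal M(f)$. Put

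$$
D(z)=\det(I-zF),\qquad S(z)=K(I-zF)^{-1}B-KB .
$$

The matrix $DS$ is a polynomial of degree at most $r$, and $S=\sum_{k\ge1}z^kKF^kB$ near zero. By (7), the coefficients of $DS$ have norm at most $C\eta\mathcal M(D)$. Thus $\mathcal M(\det(DS))\le C\eta^m\mathcal M(D)^m$.

By the Schur complement formula,

$$
\tilde D:=D\det S=(-1)^m\det\begin{bmatrix}I-zF&B\\K&KB\end{bmatrix}
$$

is a polynomial with leading coefficient $\pm\det F\det KB$. Since $\det(DS)=D^{m-1}\tilde D$, we obtain $|\det F|\le C\eta^m\mathcal M(D)$. If $z_1,\dots,z_r$ are the eigenvalues of $F$, Jensen's formula gives $\mathcal M(D)=\prod_j\max\{1,|z_j|\}$. Therefore

$$
\max\{1,W(x)\}^{-r}\le\prod_j\min\{1,|z_j|\}\le C\eta^m ,
$$

which is (6). ∎

We can now state the lower bound.

*Theorem 1:* Fix $r\ge m\ge1$, $d\ge2$, and $\epsilon>0$. For all sufficiently large $N$ and all $T>0$, every $N$-stable protocol (3) with $r$ channels satisfies

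$$
J\ge T^2d^{(\kappa(r/m)-\epsilon)N}.
$$

*Proof:* Assume $J<\infty$. By (6), $W(x)\to\infty$ as $x\to0$, while $W(x_0)\le2$ by Lemma 4. For $y>2$, let $x(y)$ be the largest $x\le x_0$ with $W(x)\ge y$. This function is nonincreasing, and $W(x(y))=y$.

Fix $L\ge3$ and $\alpha>1+2/L$. Lemma 5 gives $x(R^\alpha y)\le x(y)/R$ whenever $C_0\le y\le d^{N/L}/C_0$. Iterating from $y=d^{N/(L+1)}$, we obtain, for large $N$,

$$
x\big(d^{N/L}\big)\le C\,d^{-N/(\alpha L(L+1))}\,x\big(d^{N/(L+1)}\big). \tag{8}
$$

As $\alpha$ decreases to $1+2/L$, the number $1/(\alpha L(L+1))$ tends to $1/((L+1)(L+2))$. Moreover,

$$
\sum_{L\ge\ell}\frac1{(L+1)(L+2)}=\frac1{\ell+1}.
$$

Fix $\ell\ge3$ and $\delta>0$. Multiply (8) over $L=\ell,\dots,L_0$, with $L_0$ large but fixed and each $\alpha$ close to $1+2/L$. This gives $x(d^{N/\ell})\le Cd^{-N/(\ell+1)+\delta N}$. At this point (6) yields

$$
J\ge C^{-1}d^{\,N\left(\frac2{\ell+1}-\frac\rho\ell-2\delta\right)} .
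$$

Choosing $\ell$ to approach the supremum in (1), and $\delta$ small, completes the proof. ∎

*Remark 2:* The proof uses only the form (3), so it also constrains smooth nonlinear laws. Replace (3) and its initialization by $C^1$ time-invariant maps that depend only on $d_i$, vanish at the origin, and are symmetric in the neighbors' signals. Suppose that the integrated errors on the test formation are at most $J|v|$ for all small $v$. The linearization at the origin has the form (3), and its cost is at most $J$ by Fatou's lemma. If $J$ violates the bound of Theorem 1, this linearization has an exponentially growing mode on some graph in $\mathcal G_N$.

## IV. A Matching Consensus Scheme

### A. Small Eigenvalues of the Laplacian

We first prove a converse to Lemma 2. Well below the scale $d^{-N/(L+1)}$, the eigenvalues obey the angle bound of a weighted graph with only $L$ vertices.

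*Lemma 7:* For every integer $L\ge2$ and every $\delta>0$ there is $c>0$ such that, for all $N$ and all graphs in $\mathcal G_N$, the eigenvalues of $\mathcal L$ satisfy

$$
0<|\lambda|\le cN^{-1}d^{-N/(L+1)}\quad\Longrightarrow\quad|\arg\lambda|\le\frac\pi2-\frac\pi L+\delta .
$$

*Proof:* The number $1-\lambda$ is an eigenvalue of the restriction $\tilde P$ of $P$ to a strongly connected component. Let $\xi$ be an eigenvector of $\tilde P$ with $\max_i|\xi_i|=1$. We first find a set $S$ of at most $L$ vertices such that

$$
\operatorname{dist}\big(\xi_i,\ \operatorname{conv}(\{0\}\cup\{\xi_j:j\in S\})\big)\le2Nd^{N/(L+1)}|\lambda|\quad\text{for all }i. \tag{9}
$$

This is trivial if the component has at most $L$ vertices. Otherwise, consider the random walk with transition matrix $\tilde P$, killed when it leaves the component. For a nonempty set $S$, let $\Gamma_S$ be the inverse, and $w(S)>0$ the determinant, of the restriction of $I-\tilde P$ to the complement of $S$. An empty determinant equals $1$. The entry $\Gamma_S(i,j)$ is the expected number of visits to $j$ before the walk from $i$ enters $S$ or is killed. The Markov property and Cramer's rule give

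$$
0\le\Gamma_S(i,j)\le\Gamma_S(j,j)=w(S\cup\{j\})/w(S).
$$

Choose $S$ and $S'$ to maximize $w$ among the sets of size $L$ and $L+1$, respectively.

For $l\in S'$, let $V_l$ be the set of vertices from which the walk first enters $S'$ at $l$ with probability greater than $1/2$, counting entry at time zero. These sets are disjoint and $l\in V_l$. Choose $l$ with $|V_l|\le N/(L+1)$. A shortest path from $l$ to the complement of $V_l$ has at most $|V_l|$ edges, each of probability at least $1/d$. From its endpoint, with probability at least $1/2$, the walk is killed or reaches $S'\setminus\{l\}$ before it reaches $l$. Hence $\Gamma_{S'\setminus\{l\}}(l,l)\le2d^{N/(L+1)}$. The two maximality properties now give

$$
\Gamma_S(j,j)=\frac{w(S\cup\{j\})}{w(S)}\le\frac{w(S')}{w(S'\setminus\{l\})}\le2d^{N/(L+1)} .
$$

The eigenvalue equation reads $\xi_{S^c}=\Gamma_S\tilde P_{S^c,S}\,\xi_S+\lambda\Gamma_S\xi_{S^c}$. The matrix $\Gamma_S\tilde P_{S^c,S}$ consists of entrance probabilities and is substochastic. This proves (9).

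Suppose now that the lemma is false. Take counterexamples with $Nd^{N/(L+1)}|\lambda|\to0$ and $\lambda/|\lambda|\to e^{\mathrm i\theta}$, where $\pi/2-\pi/L+\delta\le|\theta|\le\pi/2$. The convex hull of $0$ and all the $\xi_i$ is mapped into itself by multiplication by $1-\lambda$. By (9), a subsequence of these hulls converges to a set $\Omega\ne\{0\}$ that is the convex hull of $0$ and at most $L$ further points. Taking the powers $(1-\lambda)^{\lfloor t/|\lambda|\rfloor}$ shows that

$$
\exp(-te^{\mathrm i\theta})\,\Omega\subseteq\Omega\qquad(t\ge0).
$$

Since $\theta\ne0$, nonzero orbits wind around the origin, so $0$ is an interior point. Thus $\Omega$ is a polygon with vertices $\zeta_1,\dots,\zeta_k$, $k\le L$. Differentiating at $t=0$ gives $-e^{\mathrm i\theta}\zeta_i=\sum_{j\ne i}c_{ij}(\zeta_j-\zeta_i)$ with $c_{ij}\ge0$. Part 3 of Lemma 1 gives $|\theta|\le\pi/2-\pi/L$, a contradiction. ∎

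### B. Scalar Filter

We next build a function that decreases toward low frequencies almost as fast as Lemma 7 allows. Fix $\delta\in(0,1/10)$, and put $L_0=\lceil1/\delta\rceil$ and $\Lambda=(1+\delta)N\ln d$. Constants may now depend on $\delta$ unless they are called absolute.

Let $a$ be the continuous piecewise linear function on $[0,\infty)$ with $a(0)=0$ and right derivative

$$
\alpha(s)=\begin{cases}
1-\delta,& a(s)<\Lambda/(L_0+1),\\
(1-\delta)(1+2/L),&\Lambda/(L+1)\le a(s)<\Lambda/L,\quad3\le L\le L_0,\\
2(1-\delta),&\Lambda/3\le a(s)<2\Lambda,\\
2,&a(s)\ge2\Lambda .
\end{cases}
$$

The function $\alpha$ is nondecreasing and at most $2$. Define $s_\infty=O(N)$ by $a(s_\infty)=2\Lambda$.

Let $b\in(0,1)$ be a small constant, to be chosen below. For $p\ne0$ with $\operatorname{Re}p\ge0$, set

$$
\phi(p,s)=\frac1{1+pe^s/b},\qquad s_p=\ln\frac b{|p|},\qquad f_*(p)=\exp\Big(-\int_0^\infty\alpha(s)\phi(p,s)\,ds\Big).
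$$

Direct calculation gives $\operatorname{Re}\phi\ge0$, $\int_{s_1}^\infty\phi\,ds=\log(1+be^{-s_1}/p)$, and

$$
|\phi-\mathbf 1_{s<s_p}|\le e^{-|s-s_p|},\qquad
\int_{\mathbb R}|\operatorname{Im}\phi|\,ds\le\frac\pi2,\qquad
\int_{\mathbb R}|\partial_s\phi|\,ds\le\frac\pi2 . \tag{10}
$$

To obtain a rational function, divide $[0,s_\infty]$ into $O(N)$ intervals of length at most $b$. In each interval let $n(s)=2$ on one subinterval and $n(s)=0$ elsewhere, so that $mn$ and $\alpha$ have equal integrals over the interval. Define

$$
g(p)=\exp\Big(-\int_0^{s_\infty}n(s)\phi(p,s)\,ds\Big),\qquad
\sigma(p)=\frac p{p+be^{-s_\infty}},\qquad f=\sigma^2g^m .
$$

The function $g$ is a product of $O(N)$ factors $((p+c)/(p+c'))^2$ with $0<c<c'$. In particular, $0<|g|\le1$ for $\operatorname{Re}p\ge0$. The primitive of $mn-\alpha$ vanishes at $0$ and $s_\infty$ and is bounded by $2b$. Integration by parts and (10) give

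$$
\Big|\int_0^{s_\infty}(mn-\alpha)\phi\,ds\Big|\le\pi b,\qquad\text{that is,}\qquad|\log(f/f_*)|\le\pi b. \tag{11}
$$

The delay is compensated by the fixed filter

$$
\psi_0(p)=\frac{1+6p+\frac{31}2p^2+\frac{68}3p^3}{(1+p)^5},\qquad\psi(p)=e^{-p}\psi_0(p).
$$

The numerator is the cubic Taylor polynomial of $e^p(1+p)^5$. Hence $|1-\psi(p)|\le C\min\{1,|p|^4\}$ for $\operatorname{Re}p\ge0$, with $C$ absolute.

*Lemma 8:* There is $b=b(\delta)$ such that, for all large $N$, all graphs in $\mathcal G_N$, and all eigenvalues $\mu$ of $P$,

$$
\mu\,\psi(p)\big(1-f(p)\big)\ne1\qquad(\operatorname{Re}p\ge0,\ p\ne0).
$$

*Proof:* Put $z=1-\psi(1-f)$, so that $z/f-1=(1/f-1)(1-\psi)$. For $|p|\ge b$, (10) gives $|\log f_*|\le2b/|p|$. For $|p|\le b$, we have $|1/f_*|\le|1+b/p|^2\le4b^2/|p|^2$. In both cases $|1/f_*-1|\,|1-\psi|\le Cb$. Together with (11), this yields $|z/f_*-1|\le Cb$ with $C$ absolute. Choose $b$ so small that $z\ne0$ and

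$$
|\log(z/f_*)|\le\delta/10 . \tag{12}
$$

Choose $R$ with $2e^{-R}\le\delta/10$, and put $s^*=\max\{s_p+R,0\}$. By (10),

$$
2\int_{s^*}^\infty|\phi|\,ds\le\delta/10. \tag{13}
$$

Suppose that $\mu(1-z)=1$. We distinguish three cases.

*Case 1: $\alpha(s^*)=1-\delta$.* By (12) and (13), $1/z=w(1+e)$, where $w=(1+b/p)^{1-\delta}$ and $|e|\le\delta/4$. For $\operatorname{Re}\zeta>0$, concavity of $\ln\cos$ gives $\operatorname{Re}\zeta^{1-\delta}\ge(\operatorname{Re}\zeta)^{1-\delta}$, so $\operatorname{Re}w\ge1$. Also $\operatorname{Re}w\ge|w|\sin(\pi\delta/2)\ge\delta|w|$. Hence $\operatorname{Re}(1/z)\ge3/4$, which implies $|1-z|<1$. This contradicts $|\mu|\le1$.

In the remaining cases $a(s^*)\ge\Lambda/(L_0+1)$, so $s_p>0$ for large $N$. By (10), $\ln|f_*|\le-a(s_p)+2$, and thus $|z|\le Ce^{-a(s^*)}$. The number $\lambda=1-\mu=-z/(1-z)$ is then a nonzero eigenvalue of $\mathcal L$, and $\lambda=-z(1+o(1))$ uniformly as $N\to\infty$.

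*Case 2: $\alpha(s^*)=(1-\delta)(1+2/L)$ with $2\le L\le L_0$.* Here $|\lambda|\le Cd^{-(1+\delta)N/(L+1)}$. Monotonicity of $\alpha$, together with (10), (12), and (13), gives

$$
|\arg z|\le(1-\delta)\Big(\frac\pi2+\frac\pi L\Big)+\frac\delta5\le\frac\pi2+\frac\pi L-\delta .
$$

Hence $|\arg\lambda|\ge\pi/2-\pi/L+\delta-o(1)$. For large $N$ this contradicts Lemma 7, applied with $\delta/2$.

*Case 3: $\alpha(s^*)=2$.* Here $0<|\lambda|\le Cd^{-2(1+\delta)N}$. For large $N$ this contradicts part 2 of Lemma 1. ∎

### C. Consensus Scheme

Let $E$ consist of the first $m$ columns of $I_r$. We need an $r\times r$ matrix $\Theta$, whose entries are fixed polynomials in $g$, such that

$$
\det(zI-\Theta)=(z-g^m)^r,\qquad\Theta E=g^rE' \tag{14}
$$

for a constant matrix $E'$. The first condition will give stability, and the second a small tracking error.

For $r=m$, take $\Theta=g^mI$. For $r>m$, define $\Theta$ on the standard basis by

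$$
\Theta e_j=g^re_{j+1}\quad(j\le m),\qquad\Theta e_j=e_{j+1}\quad(m<j<r),
$$

$$
\Theta e_r=-\sum_{k=0}^{r-1}(-1)^{r-k}\binom rk g^{\,m(r-k)-r\max\{m-k,0\}}\,e_{k+1}.
$$

All exponents are nonnegative, since for $k\le m$ the exponent is $(r-m)k$. This is a weighted companion matrix. For $k<r$, the coefficient of $z^k$ in its characteristic polynomial is $-\Theta_{k+1,r}\,g^{r\max\{m-k,0\}}=\binom rk(-g^m)^{r-k}$, which proves (14).

A leader transmits $y_i=Eq_i$. A follower transmits the signal whose Laplace transform is

$$
Y_i=\psi_0\,(I-\sigma^2\Theta)\,U_i+\sigma^2\Theta E\,X_i,\qquad X_i=\frac{q_i(0)}p+\frac{\dot q_i(0)}{p^2}, \tag{15}
$$

where $U_i$ is the transform of $u_i$. The first term is the output of a stable filter of relative degree at least two. The second is stable and strictly proper, so it is the free response of a stable system initialized linearly from $q_i(0)$ and $\dot q_i(0)$. We realize both with Hurwitz matrices of order $O(N)$. The follower takes $q_i^*=E^{\mathsf T}y_i$ as its desired position and applies

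$$
\tau_i=\ddot q_i^*-2(\dot q_i-\dot q_i^*)-(q_i-q_i^*). \tag{16}
$$

Because of the relative degree, $\dot q_i^*$ and $\ddot q_i^*$ are linear functions of the filter states and $u_i$. Thus (15), (16) is a protocol of the form (3).

*Theorem 2:* Fix $r\ge m\ge1$, $d\ge2$, and $\epsilon>0$. For sufficiently small $\delta$ and all sufficiently large $N$, the protocol (15), (16), with time rescaled by $T>0$, is $N$-stable and satisfies

$$
J\le T^2d^{(\kappa(r/m)+\epsilon)N}.
$$

On every graph in $\mathcal G_N$ it achieves second-order consensus of the double integrators. More precisely,

$$
q_i(t)-\sum_k\gamma_k\big(q_k(0)+t\dot q_k(0)\big)\to0,\qquad\dot q_i(t)\to\sum_k\gamma_k\dot q_k(0). \tag{17}
$$

*Proof:* *Stability.* By (14), the matrix $G=\psi(I-\sigma^2\Theta)$ has the single eigenvalue $\psi(1-f)$. Let $P_f$ be the restriction of $P$ to the followers. Without a leader $P_f=P$. With a leader, $P_f$ has the eigenvalues of $P$ other than $1$. By Lemma 8, $I-P_f\otimes G(p)$ is invertible for $\operatorname{Re}p\ge0$, $p\ne0$. In a mode with $p\in\mathbb C_+$, the leader's state vanishes, and so all $y_i$ vanish. The filters and the error dynamics of (16) are stable, so the whole mode vanishes.

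*Consensus.* Put $\bar X=\sum_k\gamma_kX_k$ and $\Delta_i=Y_i-E\bar X$. Every follower satisfies

$$
\Delta_i-G\sum_jP_{ij}\Delta_j=\sigma^2\Theta EX_i-FE\bar X, \tag{18}
$$

where $F=I-G=\sigma^2\Theta+(1-\psi)(I-\sigma^2\Theta)$. Both $\sigma^2$ and $F$ vanish to second order at zero, so the right side of (18) has no pole with $\operatorname{Re}p\ge0$.

With a leader, its $\Delta_i$ is zero, and $I-P_f\otimes G$ is invertible also at $p=0$, where $G=I$. Without a leader, the same reasoning applies to the component of $\Delta$ complementary to the eigenvalue $1$ of $P$. The remaining component is

$$
\sum_i\gamma_i\Delta_i=-F^{-1}(1-\psi)(I-\sigma^2\Theta)E\bar X .
$$

Since $\Theta(0)$ is invertible, $F^{-1}=O(p^{-2})$ near zero. Also $1-\psi=O(p^4)$ and $\bar X=O(p^{-2})$. In both cases, therefore, $\Delta$ has no pole with $\operatorname{Re}p\ge0$.

For $t\ge1$, the states solve a linear autonomous retarded equation. They are thus finite sums of exponential polynomials with exponents in $\operatorname{Re}p\ge0$, plus an exponentially decaying remainder [14, Ch. 7]. The same is true of the inverse transform of $\Delta_i$ and of its first two derivatives. The absence of poles forces all three to decay exponentially. Together with (16), this proves (17).

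*Cost.* On the test formation $q_i=q_i^*$. The position error in layer $k$, $1\le k\le r+2$, has the transform

$$
\frac{E^{\mathsf T}G^kE-I}{p^2}\,v=\frac{\psi^k-1}{p^2}\,v-\psi^k\Big[\frac{\sigma^2g^r}{p^2}\,E^{\mathsf T}\sum_{j=0}^{k-1}(I-\sigma^2\Theta)^jE'\Big]v .
$$

The functions $(\psi^k-1)/p^2$ and $\psi^k$ have integrable inverse transforms that do not depend on $N$. The entries of the bracket are stable, strictly proper, and rational of degree $O(N)$. For such a function of degree $n$, the $L_1$ norm of the impulse response is at most $2n$ times the $H_\infty$ norm [15, Theorem 4.5]. Since $|g|,|\sigma|\le1$, we obtain

$$
J\le C+CN\sup_{\operatorname{Re}p>0}|\sigma^2g^r/p^2| .
$$

Let $s$ be the point of $[0,s_\infty]$ nearest to $s_p$. Then $|\sigma/p|\le e^s/b$, and (10), (11) give $|g|^m\le Ce^{-a(s)}$. Hence

$$
J\le CN\exp\max_{0\le s\le s_\infty}\big(2s-\rho a(s)\big). \tag{19}
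$$

The maximum is attained at an endpoint or at a breakpoint of $a$. The value at $s=0$ is $0$, and $\kappa(\rho)\ge0$. The breakpoint with $a(s)=\Lambda/\ell$, $3\le\ell\le L_0+1$, is

$$
s=\frac\Lambda{1-\delta}\Big[\frac1{L_0+1}+\sum_{L=\ell}^{L_0}\frac1{(L+1)(L+2)}\Big]\le\frac\Lambda{1-\delta}\Big[\frac1{\ell+1}+\delta^2\Big].
$$

At this point $2s-\rho a(s)\le(\kappa(\rho)+\delta)\Lambda$. The last interval, from $a=\Lambda/3$ to $a=2\Lambda$, has length less than $\Lambda$, and there the slope of $2s-\rho a(s)$ is at most $2\delta$ because $\rho\ge1$. So (19) gives $J\le CNd^{(1+\delta)(\kappa(\rho)+3\delta)N}$. Taking $\delta$ small completes the proof. ∎

*Corollary 1:* Fix $m\ge1$, $d\ge2$, and $T>0$, and consider the protocols (3).

1. If $m\le r<2m$, then $N^{-1}\log_d(J_N/T^2)\to\kappa(r/m)>0$.
2. If $r\ge2m$, then $C^{-1}T^2\le J_N\le CT^2$ for all large $N$.
3. If $m\le r<2m$, every protocol of finite cost $J$ has an exponentially growing mode on a graph in $\mathcal G_N$ with $N\le(1/\kappa(r/m)+o(1))\log_d(J/T^2)$, where $o(1)$ refers to $J/T^2\to\infty$. The constant $1/\kappa(r/m)$ cannot be reduced.

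*Proof:* Parts 1 and 3 restate Theorems 1 and 2. Part 2 follows from Remark 1 and from (6) at the point $x_0$ of Lemma 4. ∎

*Remark 3:* We have $\kappa(1)=1/6$. Thus, if a protocol (3) transmits only positions, about $6\log_d(J/T^2)$ agents suffice to destabilize it. In contrast with [2], [5], this covers dynamic controllers of every order. For $m=3$, the exponents for $r=3,4,5,6$ are $1/6$, $1/15$, $1/66$, and $0$. A protocol that treats the coordinates separately and has $r<2m$ leaves some coordinate with at most one channel, so its exponent is at least $1/6$. The smaller exponents require mixing the coordinates, as $\Theta$ does.

Finally, the same channels suffice for the uncertain agents of [1].

*Corollary 2:* Let the followers obey (2), and suppose that each $\mathcal Y_i$ is bounded, uniformly in $q_i$, whenever its other arguments are bounded. Let the graph belong to $\mathcal G_N$, with $\delta$ and $N$ as in Theorem 2, and let the links have known constant delays $T_{ij}\le T$. A leader, if present, moves at constant velocity. Then (17) is achieved by the filters (15) and the adaptive controller of Slotine and Li [16],

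$$
\tau_i=\mathcal Y_i\hat\vartheta_i-K_i\mathsf s_i,\qquad\dot{\hat\vartheta}_i=-\mathcal Y_i^{\mathsf T}\mathsf s_i .
$$

Here $K_i$ is symmetric positive definite, $\zeta_i=\dot q_i^*-(q_i-q_i^*)$, $\mathsf s_i=\dot q_i-\zeta_i$, and $\mathcal Y_i=\mathcal Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)$. Each received signal is buffered for $T-T_{ij}$, as in [1, Remark 1].

*Proof:* Buffering makes all delays equal to $T$. The filters do not depend on the followers' motion after $t=0$. By the proof of Theorem 2, $q_i^*$ satisfies (17), and $\dot q_i^*$ and $\ddot q_i^*$ are bounded.

The function $\frac12\mathsf s_i^{\mathsf T}M_i\mathsf s_i+\frac12|\hat\vartheta_i-\vartheta_i|^2$ has derivative $-\mathsf s_i^{\mathsf T}K_i\mathsf s_i$. Hence $\mathsf s_i\in L_2\cap L_\infty$ and $\hat\vartheta_i$ is bounded. The error $e_i=q_i-q_i^*$ obeys $\dot e_i=-e_i+\mathsf s_i$, so $e_i\to0$, and $\dot q_i$, $\zeta_i$, $\dot\zeta_i$ are bounded. The assumption on $\mathcal Y_i$ then bounds $\tau_i$ and $C_i\dot q_i+g_i$. By (2), $\ddot q_i$ is bounded, and so is $\dot{\mathsf s}_i$. Barbalat's lemma gives $\mathsf s_i\to0$, and thus $\dot e_i\to0$. ∎

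*Remark 4:* Corollary 2 asserts convergence only. The upper bound on $J$ is proved for double integrators.

## V. Conclusion

We have determined the exponential rate at which the optimal tracking cost grows when a delayed second-order consensus protocol of the form (3) uses $m\le r<2m$ channels and must be stable on all graphs in $\mathcal G_N$. The cost is $T^2d^{\kappa(r/m)N+o(N)}$. Within this class, the $2m$ signals of the Wang–Cheng scheme are therefore the fewest that allow a cost subexponential in $N$. The lower bound does not cover time-varying protocols, protocols that use agent labels, or protocols that treat their neighbors differently.
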